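# Strong convergence of one step proximal point schemes in Euclidean buildings and other tame CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Salisu, Kumam and Sriwongsa averaged the resolvents of countably many monotone vector fields with a common zero in a complete CAT(0) space. They obtained $\Delta$-convergence of the iterates, and strong convergence on compact domains. We prove that the same scheme converges strongly whenever its $\Delta$-limit has a finite-dimensional neighborhood in which geodesics branch tamely, in a sense defined below. This covers all closed convex subsets of complete Euclidean buildings and of Davis realizations of buildings of finite rank, with no local compactness. The fields need only a common zero and everywhere defined resolvents. The step sizes may vary, and a divergence condition replaces the positive lower bounds on the weights. Neither geometric assumption can be omitted: strong convergence is known to fail in Hilbert space, and we show that it also fails in a two-dimensional CAT(0) space.

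**Keywords:** CAT(0) space; Euclidean building; geometric dimension; monotone vector field; proximal point algorithm; strong convergence

**Mathematics Subject Classification:** 47H05, 47J25, 51E24, 53C23, 65K10

## 1. Introduction

Consider a maximal monotone operator $A$ on a real Hilbert space $H$ and the inclusion problem

$$\text{find } w\in H \text{ such that } 0\in Aw. \tag{1.1}$$

The proximal point algorithm (PPA) of Martinet [24] and Rockafellar [27] approaches (1.1) by iterating resolvents of $A$. If a solution exists and the squares of the step sizes have infinite sum, the iterates converge weakly [6]. Güler [13] showed that they need not converge strongly. Strong convergence also fails for alternating projections [15] and for averaged projections [5].

The PPA was extended to Hadamard manifolds by Li et al. [22], and to convex functions on complete CAT(0) spaces by Bačák [1]. In the latter setting, $\Delta$-convergence takes the place of weak convergence. Chaipunya et al. [9] then used tangent cones to define monotone vector fields on these spaces. Recent convergence theorems of weak type include those of Chaipunya and Kohsaka [8] for one such field and of Pischke [26] for the stochastic PPA.

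In 2022, Salisu et al. [28] studied a finite or countable family of monotone vector fields $A_j$ with resolvents $J^j_\mu$ and a common zero. Their scheme is

$$v_{n+1}=\bigoplus_{j\ge 0}\gamma_n^j J^j_\mu v_n, \tag{1.2}$$

where $J^0_\mu$ is the identity and each step has finitely many nonzero weights. They proved $\Delta$-convergence to a common zero when $\liminf_n\gamma_n^j>0$ for every $j$ [28, Theorems 3.1 and 3.3]. They deduced strong convergence when the domain is compact [28, Corollaries 3.2 and 3.5].

Strong convergence in this subject is usually obtained from compactness, from a uniformity or regularity assumption on the problem [2, 21], or by adding an anchor to the iteration [12]. These approaches leave open the behavior of (1.2) in Euclidean buildings, which are among the basic examples of CAT(0) spaces and occur in optimization [14]. Many buildings are not locally compact, for instance that of $\mathrm{SL}_3(\mathbb C((t)))$, and a $\Delta$-convergent sequence in such a building need not converge strongly.

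We prove that (1.2) converges strongly in every complete Euclidean building. More generally, it converges strongly in any complete CAT(0) space, provided that some ball about the $\Delta$-limit has finite dimension and *tame branching* (Definition 3.1). We also allow varying step sizes and weights that tend to zero, subject to the divergence condition (W) of Section 3. Our main result, Theorem 3.3, contains the four results of [28] just quoted. To our knowledge, its conclusion is new for buildings of rank at least two that are not locally compact, even for the PPA with one convex function.

The proof uses the ultrapower of the space, a familiar tool in metric fixed point theory. The iterates are Fejér monotone with respect to the convex set of all ultralimits of approximate zeros. In Hilbert space, a sequence that is Fejér monotone with respect to a set with interior points converges strongly [4, Chapter 5]. Kleiner's dimension theory [18] and an antipode lemma of Balser and Lytchak [3] give us a substitute for interior points: the set contains a segment that points almost exactly at all late iterates. Tame branching then confines those iterates. This condition is related to the discrete extension property of Charney and Lytchak [10].

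Section 2 collects the known facts that we use. Section 3 proves the convergence theorems and verifies their hypothesis for buildings. Section 4 gives applications, followed by examples on the role of each assumption.

## 2. Preliminaries

Throughout, $(X,d)$ is a *Hadamard space*, that is, a complete CAT(0) space, and $\bar B(x,R)$ denotes a closed ball. A nonempty closed convex subset of $X$ is again a Hadamard space, so this setting includes the domains considered in [28]. Facts quoted without a reference are standard; see [7].

For $t\in[0,1]$, let $(1-t)u\oplus tw$ be the point of the segment $[u,w]$ at distance $t\,d(u,w)$ from $u$. It satisfies

$$d^2((1-t)u\oplus tw,x)\le(1-t)d^2(u,x)+t\,d^2(w,x)-t(1-t)d^2(u,w). \tag{2.1}$$

Finite convex combinations are formed as in [28]. After deleting the terms of weight zero, one sets

$$\bigoplus_{j=0}^k t_ju_j=(1-t_k)\Big(\bigoplus_{j=0}^{k-1}\frac{t_j}{1-t_k}u_j\Big)\oplus t_ku_k .$$

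Induction and (2.1) give

$$d^2\Big(\bigoplus_j t_ju_j,x\Big)\le\sum_j t_j\,d^2(u_j,x). \tag{2.2}$$

Metric projections onto closed convex sets are nonexpansive, and the fixed point set of a nonexpansive map is closed and convex.

We write $\angle_x(u,w)$ for the Alexandrov angle. The completed space of directions $\Sigma_xX$ is a CAT(1) space, and the tangent cone $(T_xX,d_x)$ is the Euclidean cone over it. Let $\log_xu\in T_xX$ be the vector of length $d(x,u)$ pointing to $u$. Then

$$d_x(\log_xu,\log_xw)=\lim_{t\to0^+}t^{-1}d\big((1-t)x\oplus tu,\,(1-t)x\oplus tw\big). \tag{2.3}$$

For $u,w\ne x$, the law of cosines gives

$$d(u,w)\ge d_x(\log_xu,\log_xw)\ge d(x,u)-d(x,w)\cos\angle_x(u,w). \tag{2.4}$$

For tangent vectors at the same point, put $\langle\xi,\zeta\rangle=|\xi||\zeta|\cos\angle(\xi,\zeta)$.

**Definition 2.1.** [9] *A vector field $A$ assigns a set $Ax\subset T_xX$ to each $x\in X$. It is monotone if*

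$$\langle\xi,\log_uw\rangle+\langle\zeta,\log_wu\rangle\le0\quad\text{whenever }\xi\in Au,\ \zeta\in Aw.$$

*It satisfies condition $(S)$ if, for all $\mu>0$ and $x\in X$, some $u\in X$ has $\mu^{-1}\log_ux\in Au$.*

**Lemma 2.2.** [9, Proposition 4.3 and its proof] *Let $A$ be monotone and satisfy $(S)$. Then the point $u$ in $(S)$ is unique. Denoting it by $J_\mu x$, we have:*

*(i) $J_\mu$ is nonexpansive, and its fixed point set is the zero set $A^{-1}(\mathbf 0)$;*

*(ii) $d^2(J_\mu x,q)+d^2(x,J_\mu x)\le d^2(x,q)$ for $q\in A^{-1}(\mathbf 0)$;*

*(iii) $J_\lambda x=J_\mu\big((1-\frac\mu\lambda)J_\lambda x\oplus\frac\mu\lambda x\big)$ for $0<\mu\le\lambda$.*

By (i) and (iii), $d(J_\lambda x,J_\mu x)\le(1-\mu/\lambda)\,d(x,J_\lambda x)$ for $\mu\le\lambda$. The triangle inequality therefore yields, for every $\mu>0$,

$$\tfrac12\min\{1,\mu\}\,d(x,J_1x)\le d(x,J_\mu x)\le2\max\{1,\mu\}\,d(x,J_1x). \tag{2.5}$$

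**Definition 2.3.** *The asymptotic center of a bounded sequence $\{x_n\}$ is the unique minimizer of $u\mapsto\limsup_nd(u,x_n)$. The sequence $\Delta$-converges to $p$ if $p$ is the asymptotic center of each of its subsequences.*

**Lemma 2.4.** ([17]; [9, Section 2.1]) *Let $\{x_n\}$ be bounded.*

*(i) It has a $\Delta$-convergent subsequence. If all such subsequences have the same limit $p$, then $\{x_n\}$ $\Delta$-converges to $p$.*

*(ii) If $\{x_n\}$ $\Delta$-converges to $p$, $T$ is nonexpansive and $d(x_n,Tx_n)\to0$, then $Tp=p$.*

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The *ultrapower* $X^\omega$ consists of the bounded sequences in $X$, with distance $\lim_\omega d(x_i,y_i)$ and with sequences at distance zero identified. It is a Hadamard space and contains $X$ as the constant sequences. A nonexpansive map $T$ extends termwise to a nonexpansive map $T^\omega$. A point of $X^\omega$ within distance $R$ of $p\in X$ has a representative in $\bar B(p,R)$, obtained by projecting onto that ball.

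The *dimension* $\dim Y$ of a CAT(0) or CAT(1) space $Y$ is the supremum of the covering dimensions of its compact subsets. It equals Kleiner's geometric dimension [18, Theorem A].

**Lemma 2.5.** *Let $Y$ be a Hadamard space of finite dimension $\ell\ge1$.*

*(i) [18, Theorems A and B] Every $\Sigma_yY$ has dimension at most $\ell-1$, and some $\Sigma_yY$ contains an isometric copy of the unit sphere $\mathbb S^{\ell-1}$.*

*(ii) [23, Lemma 11.1] $\dim Y^\omega\le\ell$.*

The next lemma is due to Balser and Lytchak [3]. We include its short proof.

**Lemma 2.6.** *Let $Y$ be as in Lemma 2.5, and let $S\subset\Sigma_yY$ be isometric to $\mathbb S^{\ell-1}$. Then every $\xi\in\Sigma_yY$ makes angle $\pi$ with some point of $S$.*

*Proof.* Otherwise the geodesics from $\xi$ to the points of $S$ are unique and vary continuously. Their union $Q$ is compact, and the inclusion of $S$ in $Q$ is null-homotopic. Since $Q$ has covering dimension at most $\ell-1$, the identity of $S$ extends to a continuous map $Q\to S$ [16, Chapter VI]. This makes $S$ contractible, which is false. ∎

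We use complete Euclidean buildings in the sense of Kleiner and Leeb [19]. They have finite rank, but need not be discrete or locally compact. They include finite products of complete $\mathbb R$-trees and Euclidean cones over spherical buildings. Only the following properties are needed.

**Lemma 2.7.** ([19, Section 4]; [25]) *A complete Euclidean building $\mathcal B$ of rank $\ell$ is a Hadamard space of dimension $\ell$. It has a family of isometric charts $\mathbb R^\ell\to\mathcal B$, whose images are called apartments, and a finite group $W\subset O(\ell)$ such that:*

*(i) changes of chart are restrictions of affine maps with linear part in $W$;*

*(ii) any two points lie in an apartment;*

*(iii) any two segments issuing from one point have initial subsegments in a common apartment.*

## 3. Main results

Where geodesics branch, $\log_x$ can identify distant points. The following condition limits how far a chain of short steps can spread while its image under $\log_x$ stays almost constant.

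**Definition 3.1.** *A bounded closed convex set $D$ has tame branching if, for every $\varepsilon>0$, there are $\delta>0$ and $N\in\mathbb N$ with the following property. Whenever $x,u_0,\dots,u_k\in D$ satisfy*

$$d(u_i,u_{i+1})\le\delta\quad(0\le i<k),\qquad \operatorname{diam}\{\log_xu_0,\dots,\log_xu_k\}\le\delta, \tag{3.1}$$

*the set $\{u_0,\dots,u_k\}$ can be covered by $N$ sets of diameter at most $\varepsilon$.*

*A point $p\in X$ is tame if some ball $\bar B(p,R)$ with $R>0$ either is compact or has both finite dimension and tame branching. The space $X$ is tame if all its points are tame.*

These properties pass to closed convex subsets. We first prove a convergence criterion that does not refer to a particular algorithm.

**Theorem 3.2.** *Let $\{T_j\}$ be a finite or countable family of nonexpansive self-maps of $X$, and let $Z\subset X^\omega$ be the set of common fixed points of the maps $T_j^\omega$. Suppose that a bounded sequence $\{v_n\}$ in $X$ has the following properties:*

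*(i) $d(v_n,v_{n+1})\to0$;*

*(ii) $F(z):=\lim_nd(v_n,z)$ exists for every $z\in Z$;*

*(iii) some subsequence $a_k=v_{n_k}$ $\Delta$-converges to a point $p$ and satisfies $d(a_k,T_ja_k)\to0$ for every $j$.*

*If $p$ is tame, then $\{v_n\}$ converges strongly to $p$.*

*Proof.* The set $Z$ is closed and convex. It contains $p$ by Lemma 2.4(ii), and it contains $a:=(a_k)_k$. Put $\rho=F(p)=d(a,p)$ and suppose that $\rho>0$. Choose $0<R\le\rho/3$ such that $D=\bar B(p,2R)$ is compact, or has finite dimension and tame branching. After discarding finitely many terms, we have $d(v_n,p)\ge2R$ for all $n$.

*Step 1: an infinite separated set.* Let $w_n$ be the point of $[p,v_n]$ at distance $R$ from $p$. Since $p$ is the asymptotic center of every subsequence of $\{a_k\}$, each $u\in X$ satisfies $\liminf_kd(u,a_k)\ge\rho$. Moreover, $d(a_k,w_{n_k})\to\rho-R$. Hence $\liminf_kd(u,w_{n_k})\ge R$ for each $u\in X$. We can therefore choose inductively an infinite set $M\subset\mathbb N$ such that

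$$d(w_n,w_{n'})>\tfrac34R\quad\text{for distinct }n,n'\in M. \tag{3.2}$$

This is impossible if $D$ is compact. From now on, $D$ has finite dimension and tame branching.

*Step 2: a segment in $Z$ that points almost at the iterates.* For $0<\eta\le2R$, let $Z_\eta=\{z\in Z:d(z,p)\le\eta\}$. This is a closed convex subset of $D^\omega$, so it has finite dimension by Lemma 2.5(ii). Its dimension is at least one, because it contains an initial part of $[p,a]$. As $\dim Z_\eta$ is integer-valued and nondecreasing in $\eta$, we can fix $\eta\le R/8$ with

$$\dim Z_\eta=\dim Z_{2\eta}=:\ell .$$

We claim that, for every $\kappa\in(0,1)$, there are $z,z'\in Z_\eta$ with

$$F(z)-F(z')>(1-\kappa)\,d(z,z'). \tag{3.3}$$

By Lemma 2.5(i), there are $x\in Z_\eta$ and an isometric copy $S\subset\Sigma_xZ_\eta$ of $\mathbb S^{\ell-1}$. Choose $x_1,x_2,\ldots\in Z_\eta\setminus\{x\}$ such that the closure of their directions at $x$ contains $S$. Enumerate the points $(1-t)x\oplus tx_l$, with $l\in\mathbb N$ and $t\in\mathbb Q\cap[0,1]$, as $q^1,q^2,\dots$. Represent each $q^s$ by a sequence $(q^s_i)_i$ in $\bar B(p,\eta)$.

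For each $k$, choose an index $i=i(k)$ such that, for all $s,s',j\le k$,

$$|d(q^s_i,q^{s'}_i)-d(q^s,q^{s'})|<\tfrac1k,\qquad d(q_i^s,T_jq_i^s)<\tfrac1k,\qquad |d(q_i^s,a_k)-d(q^s,a_k)|<\tfrac1k .$$

Such an index exists because each of these finitely many conditions holds on a set belonging to $\omega$. Define $\bar q^s=(q^s_{i(k)})_k\in X^\omega$. Letting $k\to\infty$ gives

$$\bar q^s\in Z_\eta,\qquad d(\bar q^s,\bar q^{s'})=d(q^s,q^{s'}),\qquad d(\bar q^s,a)=F(q^s). \tag{3.4}$$

Let $\bar x$ and $\bar x_l$ be the points corresponding to $x$ and $x_l$. The correspondence preserves distances, so it takes the rational points of $[x,x_l]$ to those of $[\bar x,\bar x_l]$. It therefore preserves the angles between these segments. Consequently, the closure of the directions of the $\bar x_l$ in the complete space $\Sigma_{\bar x}Z_{2\eta}$ contains a copy of $\mathbb S^{\ell-1}$.

Now $d(\bar x,a)=F(x)\ge\rho-\eta>0$, and an initial part of $[\bar x,a]$ lies in $Z_{2\eta}$. Since $\dim Z_{2\eta}=\ell$, Lemma 2.6 applies to the direction of this segment. Thus some $l$ satisfies $\cos\angle_{\bar x}(a,\bar x_l)<-(1-\kappa)$. By (2.4) and (3.4),

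$$F(x_l)=d(a,\bar x_l)>d(a,\bar x)+(1-\kappa)\,d(\bar x,\bar x_l)=F(x)+(1-\kappa)\,d(x,x_l).$$

This proves (3.3) with $z=x_l$ and $z'=x$.

*Step 3: tame branching contradicts (3.2).* Take $\delta$ and $N$ from Definition 3.1 for $D$ and $\varepsilon=R/4$. Choose $\kappa\in(0,1)$ with $2R\sqrt{2\kappa}\le\delta$, and take $z,z'$ as in (3.3). By (i) and (ii), all sufficiently large $n$ satisfy

$$d(v_n,v_{n+1})\le\delta,\qquad d(v_n,z)-d(v_n,z')>(1-\kappa)\,d(z,z').$$

Let $L$ be a finite interval of such integers that contains $N+1$ elements of $M$. The finitely many strict inequalities for $n\in L$ remain true for suitable terms of representatives of $z$ and $z'$. Hence there are points $b,b'\in\bar B(p,\eta)\subset X$, necessarily distinct, with

$$d(v_n,b)-d(v_n,b')>(1-\kappa)\,d(b,b')\qquad(n\in L).$$

We have $d(b,v_n)>R$, and (2.4) gives $\cos\angle_b(v_n,b')>1-\kappa$ for $n\in L$.

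Let $u_n$ be the point of $[b,v_n]$ at distance $R$ from $b$. It is the projection of $v_n$ onto $\bar B(b,R)\subset D$, so $d(u_n,u_{n+1})\le\delta$. For $n\in L$, the vector $\log_bu_n$ is within $R\sqrt{2\kappa}$ of the vector of length $R$ pointing to $b'$. Thus (3.1) holds, and $\{u_n:n\in L\}$ is covered by $N$ sets of diameter at most $R/4$.

Finally, put $t=R/d(p,v_n)$ and $u_n'=(1-t)b\oplus tv_n$. Convexity of the metric gives $d(w_n,u_n')\le(1-t)\eta$, while

$$d(u_n',u_n)=t\,|d(b,v_n)-d(p,v_n)|\le t\eta .$$

So $d(u_n,w_n)\le\eta\le R/8$. By (3.2), the points $u_n$ with $n\in L\cap M$ are more than $R/2$ apart. There are at least $N+1$ of them, which contradicts the covering. Hence $\rho=0$. ∎

We now turn to the scheme. Let $I=\{1,\dots,m\}$ or $I=\mathbb N$. For each $n$, take weights $\gamma_n^j\ge0$, $j\in I\cup\{0\}$, with finite support and sum one, and step sizes $\mu_n^j>0$. Put

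$$\hat\gamma_n^j=\gamma_n^j\min\{1,\mu_n^j\}^2\qquad(j\in I).$$

We use the following condition, which is modeled on Tseng's quasi-cyclic control [29].

**(W)** For every $k\in I$ there are pairwise disjoint, nonempty finite intervals $L_1,L_2,\ldots\subset\mathbb N$ such that

$$\sum_{t=1}^\infty\min\Big\{\frac1{|L_t|},\ \sum_{n\in L_t}\hat\gamma_n^1,\ \dots,\ \sum_{n\in L_t}\hat\gamma_n^k\Big\}=\infty .$$

Taking $L_t=\{t\}$ shows that (W) holds if $\sum_n\min_{1\le j\le k}\hat\gamma_n^j=\infty$ for every $k\in I$. It also holds when finitely many resolvents with a fixed step size are applied in cyclic order.

**Theorem 3.3.** *Let $A_j$, $j\in I$, be monotone vector fields on a Hadamard space $X$ that satisfy $(S)$, and suppose that $\Gamma=\bigcap_{j\in I}A_j^{-1}(\mathbf 0)\neq\emptyset$. Let $J^j_\mu$ be their resolvents, let $J^0_\mu$ be the identity, and put $r_j(x)=d(x,J_1^jx)$. Given $v_1\in X$, define*

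$$v_{n+1}=\bigoplus_{j\ge0}\gamma_n^jJ^j_{\mu_n^j}v_n,\qquad n\ge1. \tag{3.5}$$

*(a) If (W) holds, then*

$$\text{some subsequence }\{a_k\}\text{ of }\{v_n\}\text{ satisfies }r_j(a_k)\to0\text{ for every }j\in I. \tag{R}$$

*(b) If (R) holds, then exactly one point $p\in\Gamma$ is the $\Delta$-limit of a subsequence of $\{v_n\}$. If $\liminf_n\hat\gamma_n^j>0$ for every $j\in I$, then (R) holds and the whole sequence $\Delta$-converges to $p$.*

*(c) If (R) holds and $p$ is tame, then $\{v_n\}$ converges strongly to $p$.*

*In particular, in a tame space, (W) implies strong convergence to a common zero.*

*Proof.* Put $e_n=\sum_j\gamma_n^j\,d^2(v_n,J^j_{\mu_n^j}v_n)$. For $q\in\Gamma$, (2.2) and Lemma 2.2(ii) give

$$d^2(v_{n+1},q)\le d^2(v_n,q)-e_n .$$

Thus $\{v_n\}$ is bounded, $\{d(v_n,q)\}$ converges, and $\sum_ne_n<\infty$. By (2.2) and (2.5),

$$d^2(v_{n+1},v_n)\le e_n,\qquad\hat\gamma_n^j\,r_j^2(v_n)\le4e_n . \tag{3.6}$$

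(a) Fix $k\in I$ and the intervals given by (W). Let $c_t$ be the $t$-th term of the series in (W), and put $s_t=\min L_t$ and $E_t=\sum_{n\in L_t}e_n$. For $n\in L_t$, (3.6) and the Cauchy–Schwarz inequality give $d^2(v_n,v_{s_t})\le|L_t|E_t$. Since $r_j$ is $2$-Lipschitz,

$$r_j^2(v_{s_t})\le2r_j^2(v_n)+8|L_t|E_t .$$

Multiply by $\hat\gamma_n^j$ and sum over $n\in L_t$. With $G=\sum_{n\in L_t}\hat\gamma_n^j$, we obtain

$$G\,r_j^2(v_{s_t})\le8E_t+8G|L_t|E_t .$$

For $j\le k$ we have $c_t\le G$ and $c_t|L_t|\le1$. Hence

$$c_t\max_{j\le k}r_j^2(v_{s_t})\le16E_t .$$

Since $\sum_tE_t<\infty$, $\sum_tc_t=\infty$ and $s_t\to\infty$, it follows that $\liminf_n\max_{j\le k}r_j(v_n)=0$. This holds for every $k\in I$, so a diagonal choice gives (R).

(b) By Lemma 2.4, after passing to a further subsequence, $\{a_k\}$ $\Delta$-converges to some $p\in\Gamma$. If another subsequence of $\{v_n\}$ $\Delta$-converged to $p'\in\Gamma\setminus\{p\}$, uniqueness of asymptotic centers would give

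$$\lim_nd(v_n,p)<\lim_nd(v_n,p')<\lim_nd(v_n,p).$$

So $p$ is unique. If $\liminf_n\hat\gamma_n^j>0$ for all $j$, then (3.6) gives $r_j(v_n)\to0$ for all $j$. Every $\Delta$-convergent subsequence then has its limit in $\Gamma$, and Lemma 2.4(i) applies.

(c) We apply Theorem 3.2 with $T_j=J_1^j$. Its hypothesis (i) follows from (3.6), and (iii) was established in the proof of (b). To verify (ii), let $z\in Z$. By (2.5), $z$ is fixed by $(J_\mu^j)^\omega$ for every $j$ and every $\mu>0$. Apply (2.2) to the terms of a representative of $z$ and take the limit along $\omega$, with $n$ fixed. The sum is finite, so

$$d^2(v_{n+1},z)\le\sum_j\gamma_n^j\,d^2(J^j_{\mu_n^j}v_n,z)\le d^2(v_n,z).$$

Hence $\{d(v_n,z)\}$ converges, and Theorem 3.2 gives $v_n\to p$. ∎

It remains to identify tame spaces. The next proof rests on the angle rigidity of Kleiner and Leeb [19]. Related arguments are used to bound the Nagata dimension of buildings in [20].

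**Proposition 3.4.** *The following Hadamard spaces, and all their nonempty closed convex subsets, are tame:*

*(i) locally compact Hadamard spaces;*

*(ii) complete Euclidean buildings $\mathcal B$, and their products $\mathcal B\times Y$ with proper finite-dimensional Hadamard spaces $Y$;*

*(iii) Davis realizations of buildings of finite rank, with their piecewise Euclidean CAT(0) metric [11, Chapters 12 and 18].*

*Proof.* Part (i) and the assertion about subsets follow from the definition.

(ii) We first show that a bounded closed convex set $D\subset\mathcal B$ has tame branching with $N=1$. Give the orbit space $\mathbb R^\ell/W$ its quotient metric. For $x,u\in\mathcal B$, let $\sigma(x,u)\in\mathbb R^\ell/W$ be the orbit of $u-x$ in a chart containing both points. This is well defined by Lemma 2.7(i) and (ii).

By Lemma 2.7(iii) and (2.3), for any $x,u,u'$ there are vectors $\xi\in\sigma(x,u)$ and $\xi'\in\sigma(x,u')$ with

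$$d_x(\log_xu,\log_xu')=|\xi-\xi'| . \tag{3.7}$$

If this number is zero and $u\ne x$, then $[x,u]$ and $[x,u']$ share a nontrivial initial subsegment.

For an orbit $\lambda$, let $c(\lambda)\in(0,1]$ be the minimum of $|\xi-\xi'|/(2|\xi|)$ over distinct $\xi,\xi'\in\lambda$. Put $c(\lambda)=1$ if $\lambda$ has only one element. Suppose that $u\ne u'$ and $\sigma(x,u)=\sigma(x,u')=\lambda$. Let $b$ be the last common point of $[x,u]$ and $[x,u']$, and put $s=d(b,u)=d(b,u')$. Then $\sigma(b,u)=\sigma(b,u')$ is a positive multiple of $\lambda$, and $\log_bu\neq\log_bu'$. By (2.4) and (3.7),

$$d(u,u')\ge2s\,c(\lambda).$$

Consequently, if points $u_0',\dots,u_k'$ satisfy $\sigma(x,u_i')=\lambda$ and $d(u_i',u'_{i+1})\le h$, then all the segments $[x,u'_i]$ coincide except in final parts of length at most $h/(2c(\lambda))$. Therefore

$$\operatorname{diam}\{u_0',\dots,u_k'\}\le h/c(\lambda). \tag{3.8}$$

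Given $\varepsilon>0$, put $\delta(\lambda)=\varepsilon c(\lambda)/9$. The orbits of norm at most $\operatorname{diam}D$ form a compact set. Cover it by finitely many open balls with centers $\lambda$ and radii $\delta(\lambda)$, and let $\delta$ be the smallest of these radii.

Suppose that $x,u_0,\dots,u_k\in D$ satisfy (3.1). Choose a center $\lambda$ within $\delta(\lambda)$ of $\sigma(x,u_0)$. By (3.7), every $\sigma(x,u_i)$ is within $2\delta(\lambda)$ of $\lambda$. An apartment containing $x$ and $u_i$ thus contains a point $u_i'$ with $\sigma(x,u_i')=\lambda$ and $d(u_i,u_i')\le2\delta(\lambda)$. Applying (3.8) with $h=5\delta(\lambda)$ gives

$$\operatorname{diam}\{u_0,\dots,u_k\}\le4\delta(\lambda)+5\delta(\lambda)/c(\lambda)\le\varepsilon .$$

So $D$ has tame branching.

Now consider a chain satisfying (3.1) in a fixed bounded subset of $\mathcal B\times Y$. By (2.3), its $\mathcal B$-components also satisfy (3.1), so for small $\delta$ they form a set of diameter at most $\varepsilon/2$. Its $Y$-components lie in a fixed compact set, which has a finite cover by sets of diameter at most $\varepsilon/2$. This proves tame branching for balls in $\mathcal B\times Y$. The dimension of the product is at most $\dim\mathcal B+\dim Y$, so (ii) follows.

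(iii) Let $x$ be a point of a chamber, and let $W_0$ be the finite reflection group generated by the mirrors of that chamber through $x$. In an apartment, $W_0$ preserves each Coxeter cell containing $x$ and fixes the directions orthogonal to its roots. The tangent cone of the apartment at $x$ therefore splits as $\mathbb R^\ell\times Y$. Here $W_0$ acts by its reflection representation on $\mathbb R^\ell$ and trivially on $Y$, and $Y$ is a CAT(0) cone over a finite complex.

The chambers through $x$ form a spherical building of type $W_0$. The tangent cone of each is the product of a Weyl chamber with $Y$, and these cones are glued along their mirrors. Hence the tangent cone of the realization at $x$ is $\mathcal B\times Y$, where $\mathcal B$ is the Euclidean cone over that spherical building. The realization has finitely many shapes of cells, so a small ball about $x$ is isometric to a ball about the apex of its tangent cone [7, Chapter I.7]. Now (ii) applies. ∎

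**Corollary 3.5.** *Let $X$ be any of the spaces in Proposition 3.4, and let $A_j$ and $\Gamma\ne\emptyset$ be as in Theorem 3.3. Then the sequence (3.5) converges strongly to a point of $\Gamma$ if and only if (R) holds. In particular, it does so under (W).*

*Proof.* Sufficiency follows from Theorem 3.3 and Proposition 3.4. Necessity follows from the continuity of the functions $r_j$, which vanish on $\Gamma$. ∎

**Remark 3.6.** With a constant step size, Theorem 3.3(b) gives Theorems 3.1 and 3.3 of [28], and Corollary 3.5 gives their two corollaries on compact domains. Parts (a) and (b) of Theorem 3.3 use standard arguments. The main new assertion is (c).

## 4. Applications and examples

We apply the results to minimization and to families without a common zero, and then examine the hypotheses.

### 4.1. Application to minimization problems

Let $g:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. By [9, Section 3.1], its subdifferential $\partial g$ is a monotone vector field that satisfies $(S)$. The zeros of $\partial g$ are the minimizers of $g$, and its resolvent is

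$$J_\mu x=\operatorname*{argmin}_{y\in X}\Big\{g(y)+\frac1{2\mu}d^2(x,y)\Big\}.$$

Theorem 3.3 therefore gives the following result.

**Corollary 4.1.** *Let $X$ be tame, and let $g_j$, $j\in I$, be proper, convex and lower semicontinuous functions with a common minimizer. Under (W), the scheme (3.5) with $A_j=\partial g_j$ converges strongly to a common minimizer.*

For indicator functions, the resolvents are metric projections. Thus, in a tame space, cyclic projections onto finitely many closed convex sets with a common point converge strongly, and so do averaged projections with fixed positive weights. For a single function, we can strengthen Bačák's conclusion under his own step size condition.

**Corollary 4.2.** *Let $X$ be tame, and let $g$ be proper, convex and lower semicontinuous with a minimizer. If $\mu_n>0$ and $\sum_n\mu_n=\infty$, then the sequence $v_{n+1}=J_{\mu_n}v_n$ converges strongly to a minimizer of $g$.*

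*Proof.* Under these assumptions, $g(v_n)\to\min g$ [1]. The definition of $J_1$ gives $d^2(v_n,J_1v_n)\le2(g(v_n)-\min g)$. So (R) holds, and Theorem 3.3(c) applies. ∎

For example, take $g=\sum_i\alpha_id(\cdot,x_i)$, a finite sum with positive weights. In a tame space, the PPA then converges strongly to a geometric median of the points $x_i$, whether or not the median is unique.

### 4.2. Application to families without a common zero

The map $T=\bigoplus_{j=1}^m\gamma^jJ_\mu^j$ is nonexpansive, and it may have fixed points even when $\Gamma$ is empty. The next result applies to it.

**Corollary 4.3.** *Let $X$ be tame, and let $T:X\to X$ be nonexpansive with a fixed point. If $\lambda_n\in[0,1]$ and $\sum_n\lambda_n(1-\lambda_n)=\infty$, then the sequence $v_{n+1}=(1-\lambda_n)v_n\oplus\lambda_nTv_n$ converges strongly to a fixed point of $T$.*

*Proof.* By (2.1), the sequence is bounded and $\sum_n\lambda_n(1-\lambda_n)d^2(v_n,Tv_n)<\infty$. Also,

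$$d(v_{n+1},Tv_{n+1})\le d(v_{n+1},Tv_n)+d(v_n,v_{n+1})=d(v_n,Tv_n).$$

Hence $d(v_n,Tv_n)\to0$, and so $d(v_n,v_{n+1})\to0$. By (2.1) in $X^\omega$, the distance from $v_n$ to any fixed point of $T^\omega$ is nonincreasing. Choose a $\Delta$-convergent subsequence and apply Theorem 3.2 and Lemma 2.4(ii). ∎

### 4.3. Examples

**Example 4.4 (finite dimension cannot be omitted).** In a Hilbert space every $\log_x$ is an isometry, so all balls have tame branching. Nevertheless, the PPA need not converge strongly in $\ell^2$, even with a constant step size [5, 13].

**Example 4.5 (tame branching cannot be omitted).** Let $X$ be the Euclidean cone over the half-line $[1,\infty)$, with apex $o$. In polar coordinates,

$$d^2\big((s,\theta),(s',\theta')\big)=s^2+s'^2-2ss'\cos\min\{|\theta-\theta'|,\pi\}.$$

This is a two-dimensional Hadamard space. Borrowing the type of profile used by Hundal [15], put

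$$\varphi(\theta)=e^{-\theta^3},\qquad g(s,\theta)=s\,\varphi(\theta).$$

On a flat sector, the Hessian of $g$ has eigenvalues $0$ and $(\varphi+\varphi'')/s$. The latter is positive because $\varphi''=(9\theta^4-6\theta)\varphi$. On a geodesic through $o$, the function $g$ is nonnegative, vanishes at $o$, and is affine on each side of $o$. Thus $g$ is convex and continuous, and $o$ is its only minimizer.

Let $\Omega=\{(s,\theta):\theta\ge2,\ \ln s\ge1/\theta\}$. We claim that $[x,J_1x]\subset\Omega$ for every $x=(s,\theta)\in\Omega$. For $\psi\ge2$ we have

$$\psi^2|\varphi'(\psi)|=3\psi^4e^{-\psi^3}\le48e^{-8}<0.02 .$$

Since $s>1$, the intermediate value theorem gives $\alpha\in(0,\pi/2)$ with $s\sin\alpha=|\varphi'(\theta+\alpha)|$. Put $\psi=\theta+\alpha$. Then $\alpha\le0.04/\psi^2$, and

$$y=\big(s\cos\alpha-\varphi(\psi),\ \psi\big)$$

has positive radius. In the polar frame at $y$, the gradient of $g$ is $(\varphi(\psi),\varphi'(\psi))$. Hence $x=y+\nabla g(y)$ in a flat sector containing both points. So $y$ is a critical point of the convex function $g+\frac12d^2(\cdot,x)$, which means that $y=J_1x$.

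Put $\beta=\arctan(1/(3\psi^2))$, and parametrize $[x,y]$ by its polar angle $\vartheta\in[\theta,\psi]$. Its radius $s(\vartheta)$ satisfies

$$\frac{d}{d\vartheta}\ln s(\vartheta)=-\tan(\beta+\psi-\vartheta)\ge-\tan\frac{0.38}{\psi^2}\ge-\frac1{\vartheta^2}.$$

Thus $\ln s(\vartheta)-1/\vartheta$ is nondecreasing, and the claim follows.

Starting at $v_1=(\sqrt e,2)$, the sequence $v_{n+1}=\frac12v_n\oplus\frac12J_1v_n$ stays in $\Omega$. It $\Delta$-converges to $o$ by Theorem 3.3(b), but $d(v_n,o)>1$ for all $n$. Every point of $X$ other than $o$ has a compact neighborhood, so strong convergence is lost through a single point that is not tame.

**Example 4.6 (the weights).** In $\mathbb R^2=\mathbb C$, take the classical rotation field $A_1z=iz$, and let all other fields be zero. Then $\Gamma=\{0\}$ and

$$|v_{n+1}|^2=\Big(1-\gamma_n^1(2-\gamma_n^1)\frac{(\mu_n^1)^2}{1+(\mu_n^1)^2}\Big)|v_n|^2 .$$

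For $v_1\neq0$, convergence to $0$ forces $\sum_n\hat\gamma_n^1=\infty$. The same applies to each index, so every series $\sum_n\hat\gamma_n^j$ must diverge if the scheme is to work for all families. For a single field, (W) therefore cannot be weakened.

For infinitely many fields, divergence of each series is not sufficient, even in the plane. Start at $(1,0)$. In round $k=3,4,\dots$, project successively onto the lines through $0$ with angles $2\pi l/2^k$, $l=1,\dots,2^k$. Each line is used infinitely often with weight one. Since $\prod_{k\ge3}\cos^{2^k}(2\pi/2^k)>0$, the iterates circle the origin forever without approaching it.

## 5. Conclusions

For monotone vector fields that satisfy $(S)$ and have a common zero, the one step scheme of [28] converges strongly under the divergence condition (W) in every tame Hadamard space. Tame spaces include complete Euclidean buildings, Davis realizations of buildings of finite rank, and their closed convex subsets. Only tameness at the limit point is needed, and the iteration requires no anchor term.

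Examples 4.4 and 4.5 show that neither finite dimension nor tame branching suffices alone. We have not characterized the Hadamard spaces in which strong convergence always holds. We also do not know whether, for finitely many fields with a fixed step size in a Euclidean building, (W) can be replaced by the necessary condition that every series $\sum_n\gamma_n^j$, $j\in I$, diverges.
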